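# Sublogarithmic Approximations for Shallow-Light and Unit-Demand Buy-at-Bulk $k$-Steiner Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Shallow-Light $k$-Steiner Tree problem (SLkST), the edges of an undirected graph have costs and lengths. One seeks the cheapest tree of diameter at most $L$ that contains a given root and at least $k$ terminals. An $(a,b)$-approximation returns such a tree with cost at most $a\cdot\mathrm{OPT}$ and diameter at most $bL$. Khani and Salavatipour gave an $(O(\log^2 n),O(\log n))$-approximation.

We give a randomized polynomial-time $(O(\log k/\log\log k),O(\log k/\log\log k))$-approximation. For fixed $\epsilon\in(0,1]$, we also obtain $(O(1/\epsilon),O(k^\epsilon))$ in randomized polynomial time and $(O(\log k),3+\epsilon)$ in randomized quasi-polynomial time.

The same rounding gives a randomized polynomial-time $O(\log k\cdot\log\log\log k/\log\log k)$-approximation for two buy-at-bulk problems with edge costs: Buy-at-Bulk $k$-Steiner Tree with unit demands, and the single-sink cost-distance problem with $k$ terminals and arbitrary demands.

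## 1 Introduction

The problems in this paper share most of their input: an undirected graph $G=(V,E)$ on $n$ vertices, a root $r$, terminals $T\subseteq V$, and a nonnegative rational cost $c(e)$ and length $\ell(e)$ on each edge. Depth and diameter always refer to $\ell$. Logarithms are to base 2.

**Shallow-Light $k$-Steiner Tree (SLkST):** Given also $k$ and $L>0$, find a cheapest tree of diameter at most $L$ that contains $r$ and at least $k$ terminals. An $(a,b)$-approximation may exceed the optimum cost by a factor $a$ and the diameter bound by a factor $b$, called the *slack*. The case $k=|T|$ is the Shallow-Light Steiner Tree problem (SLST).

**Buy-at-Bulk Steiner Tree (BBST) and $k$-Steiner Tree (BBkST):** We use the cost-distance formulation. Each terminal has a demand $\delta_t>0$, and a tree $F$ rooted at $r$ pays $c(F)+\sum_{t\in T\cap F}\delta_t\,\mathrm{depth}_F(t)$. In BBST the tree must contain all terminals. In BBkST it must contain at least $k$.

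**Related Work:** Marathe et al. [22] gave an $(O(\log|T|),O(\log|T|))$-approximation for SLST. For spanning trees, the tradeoffs $(O(1/\epsilon),O(n^\epsilon/\epsilon))$ and $(O(n^\epsilon/\epsilon),O(1/\epsilon))$ appear in [20] and [16]. In quasi-polynomial time, directed Steiner tree methods give ratio $O(\log^2|T|/\log\log|T|)$ for depth-bounded Steiner trees [11].

For SLkST, Hajiaghayi, Kortsarz and Salavatipour [14] obtained $(O(\log^4 n),O(\log^2 n))$. Khani and Salavatipour [21], the work closest to ours, improved this to $(O(\log^2 n),O(\log n))$. They deduced an $O(\log^3 n)$-approximation for BBkST with unit demands. Another approach uses hop-constrained tree embeddings [13, 7, 24] and pays their distortion. In this way Filtser [7] obtained $(O(\log n\log k),O(\log^3 n))$ for unit lengths and polynomial aspect ratio.

BBST has an $O(\log|T|)$-approximation [23, 5]. Gholami and Hajiaghayi [10] recently extended the logarithmic ratio to arbitrary source-sink pairs. They also showed that the natural LP for BBST has integrality gap $\Omega(\log|T|)$.

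**Our results:** Our algorithms are randomized. Their guarantees always hold, and their running times are in expectation. The main result improves both factors of [21].

**Theorem 1** *SLkST has a polynomial-time $\big(O(\frac{\log k}{\log\log k}),O(\frac{\log k}{\log\log k})\big)$-approximation. For every fixed $\epsilon\in(0,1]$ it also has a polynomial-time $(O(1/\epsilon),O(k^\epsilon))$-approximation.*

We compare with the integral optimum, and make no claim about the path LP used in [21]. With more time, the slack becomes constant.

**Theorem 2** *In quasi-polynomial time, SLkST has an $(O(\log k),3+\epsilon)$-approximation for every fixed $\epsilon>0$, and an $\big(O(\frac{\log k}{\log\log k}),O(\log^*k)\big)$-approximation. Both also hold when $L$ bounds the depth instead of the diameter.*

For the depth version, 3 is a threshold. As noted in [17], the $\log^{2-\epsilon}$ hardness known for group Steiner tree [15] holds for every slack below 3.

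**Theorem 3** *There is a polynomial-time $O\big(\frac{\log k\cdot\log\log\log k}{\log\log k}\big)$-approximation for BBkST with unit demands, and for BBST with $k$ terminals and arbitrary demands.*

To our knowledge, this is the first $o(\log k)$ ratio for either problem.

The algorithm of [21] loses one logarithm by merging terminals in pairs, and another by treating each range of LP values separately. We merge about $\log k$ terminals at a time, which leaves $O(\log k/\log\log k)$ levels. Two ideas make each level cost only $O(\mathrm{OPT})$.

- Terminals are selected from the top level down, with probabilities exactly equal to their fractional values. The quota $k$ then causes no loss from level to level.
- Terminals missed by one round of sampling are attached to terminals already reached. Later rounds pay only for the missed terminals, so they can sample at much higher rates. A delay at one level is usually recovered at the next, which keeps the depth small.

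We use several known tools. Small trees are found by color-coding [1] and the Dreyfus–Wagner recursion [6]. Sampling components from an LP is familiar from [2], and conditional top-down sampling from [9]. Building nets in order of fractional coverage inside a round-or-cut search follows work on center problems with outliers [4]. Euler-tour charging for shallow trees appears in [16], and combining two trees to meet a quota comes from $k$-MST [8].

## 2 Shallow-Light $k$-Steiner Trees

This section develops the rounding and proves Theorem 1. We allow each terminal its own length bound, since Section 4 needs this.

**Preprocessing.** We assume that $k$ exceeds a suitable constant, since otherwise $k$ separate paths suffice. We make $r\notin T$ by attaching a new root through an edge of zero cost and length. The case $\mathrm{OPT}=0$ is a shortest-path computation on the zero-cost edges.

Otherwise, we try powers of two to guess $M_0\in[\mathrm{OPT},2\,\mathrm{OPT}]$, and keep the best result. Replace $c(e)$ by $\lfloor nc(e)/M_0\rfloor+1$, put $M=2n$, and delete edges of cost above $M$. The optimum now costs at most $M$. A tree of new cost $\beta M$ has original cost at most $4\beta\,\mathrm{OPT}$. Cheapest paths of bounded length can now be computed exactly by dynamic programming.

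The trees we build may use several copies of a vertex or edge, paying for each copy. A terminal that we track has one designated copy. At the end we take a shortest-path tree of the edges used and remove unneeded branches. This increases neither cost nor depth.

Each terminal has a *deadline* $D_t$, and $D_r=0$. For Theorem 1, all terminal deadlines equal $L$. A set $O\subseteq T$ is *feasible* if $|O|\le k$ and some tree of cost at most $M$, rooted at $r$, contains every $t\in O$ at depth at most $D_t$. We remove from $T$ every $t$ for which $\{t\}$ is not feasible. Let $d(u,v)$ be the least cost of a $u$–$v$ path of length at most $D_u+D_v$.

**Levels.** Fix an integer $2\le q\le k$, and put
$$h=\lceil\log_q k\rceil,\qquad \rho_j=Mq^{\,j-h}\quad(0\le j\le h).$$

Let $y\in[0,1]^T$ and $y_r=1$. We call $y$ *orderable* if $T\cup\{r\}$ has an ordering, starting with $r$, along which $y$ is nonincreasing and the deadlines are nondecreasing. This holds if all terminal deadlines are equal, and also if $y\equiv1$. Fix such an ordering.

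Let $N_0=\{t\in T:y_t>0\}$ and $N_h=\{r\}$. For $0<j<h$, form $N_j$ by scanning $N_{j-1}$ in order, keeping $t$ unless a terminal $v$ already kept has $d(t,v)\le\rho_j$. Thus every $t\in N_j$, $j<h$, has a *representative* $v\in N_{j+1}$ that comes no later than $t$ and satisfies $d(t,v)\le\rho_{j+1}$. Occurrences of a terminal at different levels are treated as distinct objects.

A *level-$j$ cluster of stretch $\sigma\ge1$* is a set $C\subseteq N_j$ of *members*, together with a tree of cost at most $3\rho_{j+1}$ that contains each $t\in C$ at depth at most $\sigma D_t$. The root of this tree is arbitrary. An *$(\alpha,\sigma)$-oracle* receives $j<h$ and weights $\pi\ge0$ on $N_j$, and returns such a cluster with
$$\pi(C)\ \ge\ \frac{\rho_{j+1}}{\alpha M}\,\pi(O\cap N_j)\qquad\text{for every feasible }O.\tag{1}$$

The next lemma is proved in Appendix A.

**Lemma 1** *(i) There is a $(10,1)$-oracle that runs in $2^{O(q)}$ times polynomial time and returns at most $q$ members. (ii) If all terminal deadlines are equal, there is a polynomial-time $(O(1),6q)$-oracle.*

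A *cover* of level $j$ is a polynomial-size list of clusters with weights $x_C\ge0$ such that
$$\sum_{C\ni t}x_C=y_t\quad(t\in N_j),\qquad\qquad \rho_{j+1}\sum_C x_C\le 8\alpha M.\tag{2}$$

We look for one by approximate separation of the dual, as in [3].

**Lemma 2** *In polynomial time and with polynomially many oracle calls, we can find either a cover of level $j$, or a vector $\pi\in[0,1]^T$ with $\pi\cdot y\ge8$ and $\pi(O)\le1$ for every feasible $O$.*

**Proof.** Run the ellipsoid method [12] on the following system, with variables indexed by $N_j$:
$$\pi\ge0,\qquad \pi\cdot y\ge8,\qquad \pi(C)\le\rho_{j+1}/(\alpha M)\ \text{ for all clusters }C.$$
For the last family, test only the cluster returned by the oracle.

If a point passes all tests, extend it by zeros and return it. By (1), it has $\pi(O)\le1$ for all feasible $O$. In particular $\pi_t\le1$, since singletons are feasible.

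Otherwise, the polynomially many constraints generated are infeasible. LP duality then gives weights on the generated clusters that satisfy (2) with "$\ge y_t$" in place of equality. For each terminal in turn, remove its excess coverage by dropping it from member sets. This requires splitting at most one cluster into two per terminal. Discard clusters without members. ∎

The levels depend on $y$, so we search for a $y$ whose own levels all have covers. The following standard projection argument, proved in Appendix A, does this.

**Lemma 3** *Let $P\subseteq[0,1]^I$ be an explicitly given rational polytope containing an unknown point $z^*$. Suppose that a procedure, given $z\in P$, either succeeds or returns $\pi\in[0,1]^I$ with $\pi\cdot z\ge\pi\cdot z^*+1/4$. Then we can make it succeed within $32|I|^2+1$ calls and polynomial additional time.*

A *schedule* is a sequence of integers $b_1,\dots,b_m$ with $b_1\ge3$, $b_{i+1}\ge3b_i$ and $b_m\ge12k$. We extend it by $b_{i+1}=3b_i$ for $i\ge m$. Its *price* is
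$$\Lambda=\log b_1+\gamma\sum_{i\ge1}\frac{\log b_{i+1}}{b_i}.$$
Here $\gamma=2$ if all terminal deadlines are equal. Otherwise we require clusters to have at most $q$ members, and set $\gamma=4(1+\log q)$.

**Lemma 4** *Given an orderable $y$, covers of all levels, and a schedule, we can sample in polynomial time a tree $F$ rooted at $r$ and a set $A$ of its terminals such that:*

1. *$\Pr[t\in A]\ge(1-\frac1{4k})y_t$ for every $t\in T$;*
2. *$\mathbb E[c(F)]=O(\alpha h\Lambda M)$;*
3. *every $t\in A$ has depth at most $4\sigma(m+2h)D_t$.*

We first derive Theorem 1 from this lemma, and then prove the lemma.

**Lemma 5** *Suppose all terminal deadlines equal $D$. In expected polynomial time and with polynomially many oracle calls, we can do one of the following: correctly report that no feasible set has size $k$, or return a tree rooted at $r$ of cost $O(\alpha h\Lambda M)$ with $k$ terminals at depth $O(\sigma(m+h)D)$.*

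**Proof.** Apply Lemma 3 to $P=\{y\in[0,1]^T:\sum_t y_t=k\}$. The procedure builds the levels for $y$ and applies Lemma 2 to each. It succeeds if all levels have covers. The indicator vector of any feasible set of size $k$ can serve as $z^*$. So if $P$ is empty or the search fails, no such set exists.

Otherwise, draw $4n^2$ independent pairs $(F,A_F)$ from Lemma 4. Let $Z=O(\alpha h\Lambda M)$ be twice the bound on the expected cost. We have $\mathbb E|A_F|\ge k-1/4$ and $|A_F|\le n$. By Chebyshev's and Markov's inequalities, with probability at least $1/3$ the sample has average $|A_F|$ at least $k-1$ and average cost at most $Z$. Repeat until this happens.

At least half of the sampled trees cost at most $2Z$. Among these, let $(F_1,A_1)$ have the largest terminal set, and put $g=k-1-|A_1|$.

Suppose $g>0$, and write $n_F=|A_F\setminus A_1|$. The average of $|A_F|-|A_1|$ is at least $g$. Trees of cost at most $2Z$ contribute nothing positive to this average. The other trees with $n_F<g$ contribute at most $g/2$. Since $n_F\ge|A_F|-|A_1|$, some tree has
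$$n_F\ge g\qquad\text{and}\qquad c(F)/n_F\le2Z/g.$$

List its $n_F$ new terminals cyclically along an Euler tour. By averaging, some $g$ consecutive ones span a subtree of cost at most $2c(F)g/n_F\le4Z$. Join one of them to $r$ by a path of cost at most $M$ and length at most $D$, and add the result to $F_1$. The new terminals have depth at most $D$ plus twice the bound of Lemma 4.

In either case we have at least $k-1$ terminals. One more direct path, if needed, completes the tree. ∎

**Proof of Theorem 1.** Let $b_1=100$ and $b_{i+1}=2^{\lceil\sqrt{b_i}\rceil}$, stopping at the first term that is at least $12k$. This *tower schedule* has $m=O(\log^*k)$ and $\Lambda=O(1+\sum_i b_i^{-1/2})=O(1)$.

For the first claim, take $q=\lceil\log k\rceil$ and the oracle of Lemma 1(i), which then runs in polynomial time. Since $h=O(\log k/\log\log k)$, Lemma 5 gives both factors.

For the second, take $q=\lceil k^{\epsilon/2}\rceil$ and the oracle of Lemma 1(ii). The cost factor is $O(h)=O(1/\epsilon)$, and the slack is $O(q(m+h))=O(k^\epsilon)$. ∎

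**The rounding.** It remains to prove Lemma 4. For a level-$j$ cluster $C$, let its *head* $v_C\in N_{j+1}$ be the representative of its earliest member $t_C$. Extend the tree of $C$ by a path realizing $d(t_C,v_C)$, and call the result $H_C$. Then
$$c(H_C)\le4\rho_{j+1},\qquad y_{v_C}\ge y_t,\qquad D_{v_C}\le D_t\qquad(t\in C).\tag{3}$$
If $t\in C$, $u\in C\cup\{v_C\}$ and $D_u\le D_t$, then the path $H_C[t,u]$ has length at most $2\sigma D_t+2D_t\le4\sigma D_t$.

**Lemma 6** *For any $B\subseteq C$, we can give each $t\in B$ a pointer $p(t)\in B\cup\{v_C\}$ such that following pointers always leads to $v_C$, $D_{p(t)}\le D_t$, and*
$$\sum_{t\in B}c(H_C[t,p(t)])\le\gamma\,c(H_C).$$

For equal deadlines, point to the predecessor in a depth-first order from $v_C$. The general case is in Appendix A.

The algorithm is shown in Figure 1. Its first phase labels terminals *heavy* or *light*. After this phase, we apply Lemma 6 to the heavy members of each cluster.

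In the second phase, a terminal *arrives* when it first receives a designated copy in $F$. At the start of a round, each heavy member of $C$ that has not arrived follows its pointers until it meets $v_C$ or a member that has arrived. That vertex is its *anchor* in $C$. The members with a common anchor form a *run* of $C$.

> **Phase 1 (selection).** Put $S_h=\{r\}$. For $j=h-1,\dots,0$:
>
> 1. For each level-$j$ cluster, put $\hat x_C=x_C/y_{v_C}$ if $v_C\in S_{j+1}$, and $\hat x_C=0$ otherwise. Put $\mu_t=\sum_{C\ni t}\hat x_C$. Call $t\in N_j$ heavy if $\mu_t>1/2$, and light otherwise.
> 2. *Reserve* each cluster independently with probability $\min\{1,2\hat x_C\}$. Let $P_t$ be the probability that this step reserves a cluster containing $t$.
> 3. Put each heavy $t$ in $S_j$ with probability $\mu_t$. Put each light $t$ that lies in a reserved cluster in $S_j$ with probability $\mu_t/P_t$.
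>
> **Phase 2 (connection).** Start with $F=\{r\}$, where $r$ arrives in round 0. For $j=h-1,\dots,0$, perform rounds $i=1,\dots,m+j$. A level-$j$ cluster is *open* in round $i$ if its head is in $S_{j+1}$ and arrived by round $i+1$ of level $j+1$.
>
> 4. For each reserved cluster that is open for the first time, attach a copy of $H_C$ at $v_C$. Its light members arrive.
> 5. Draw each open cluster independently with probability $\min\{1,4\lceil\log b_i\rceil\hat x_C\}$. For each run of a drawn cluster, attach at the anchor a copy of the smallest subtree of $H_C$ containing the run and its anchor. The members of the run arrive.
>
> Return $F$ and the set $A$ of terminals in $S_0$ that arrived at level 0.

*Figure 1: The rounding algorithm*

**Proof of Lemma 4.**

*Selection.* By (2) and (3), $\mu_t\le1$. For light $t$, we have $P_t\ge1-e^{-2\mu_t}\ge\mu_t$. So Step 3 is well defined, and $\Pr[t\in S_j\mid S_{j+1}]=\mu_t$ for every $t\in N_j$. Downward induction on $j$ gives
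$$\mathbb E[\hat x_C]=x_C,\qquad \Pr[t\in S_j]=\mathbb E[\mu_t]=y_t.\tag{4}$$

*Arrival.* Condition on the entire outcome of Phase 1. This fixes $\hat x$, the heavy terminals and all pointers. We claim that every $t\in N_j$ that is heavy or belongs to $S_j$ satisfies
$$\Pr[t\text{ has not arrived by round }i]\le 3/b_i\qquad(1\le i\le m+j).\tag{5}$$

The root satisfies this trivially, and we use downward induction on $j$. Apply the claim to round $i+1$ of level $j+1$. It shows that a cluster whose head is in $S_{j+1}$ fails to be open in round $i$ with probability at most $3/b_{i+1}\le1/b_i$. A light terminal in $S_j$ lies in a reserved cluster of this kind, so it satisfies (5).

Now let $t$ be heavy. The clusters containing $t$ that are not open have expected total $\hat x$-weight at most $\mu_t/b_i$. This weight exceeds $\mu_t/2$ with probability at most $2/b_i$. Otherwise, the open clusters containing $t$ have weight above $1/4$. In that case, whatever happened earlier, Step 5 draws none of them with probability at most $e^{-\lceil\log b_i\rceil}\le1/b_i$. This proves (5).

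Taking $j=0$ and $i=m$, and using (4), gives item 1.

*Cost.* Keep the conditioning. In round 1 a cluster has at most one run, which costs at most $c(H_C)$. In round $i+1$, the total cost of its runs is at most the sum of $c(H_C[t,p(t)])$ over its heavy members that have not arrived by round $i$. By (5) and Lemma 6, this sum has expectation at most $3\gamma\,c(H_C)/b_i$.

The draws use fresh randomness. So the expected cost of $C$ in Step 5, over all rounds, is at most
$$4\hat x_C\,c(H_C)\Big(\lceil\log b_1\rceil+3\gamma\sum_{i\ge1}\frac{\lceil\log b_{i+1}\rceil}{b_i}\Big)=O(\Lambda)\,\hat x_C\,c(H_C).$$

Now average over Phase 1 using (4). Step 4 adds at most $2x_C\,c(H_C)$ in expectation. By (2) and (3), each level has expected cost $O(\alpha\Lambda M)$, which gives item 2.

*Depth.* The root path of an arrived terminal consists of *segments*. Each segment joins a terminal to the anchor or head at which it was attached.

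Give a terminal that arrives in round $i$ of level $j$ the rank $i+2(h-1-j)\ge1$. An anchor at the same level arrived earlier, so it has smaller rank. A head other than $r$ has rank at most $(i+1)+2(h-2-j)$, which is also smaller. Hence each $t\in A$ has at most $m+2h-2$ segments.

The deadlines of segment endpoints do not increase toward the root. Each segment therefore has length at most $4\sigma D_t$, which gives item 3. ∎

## 3 $(O(\log k),3+\epsilon)$-approximation in Quasi-Polynomial Time

For Theorem 2 we use a single level, with an oracle based on the following result.

**Theorem 4 ([11])** *Given an asymmetric metric, a root, a budget and a monotone submodular reward, one can find in quasi-polynomial time an out-arborescence from the root that respects the budget and has reward within a factor $O(\log s/\log\log s)$ of the optimum. Here $s$ is the number of vertices in an optimal solution.*

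**Reduction to depth.** Assume that $1/\epsilon$ is an integer, and delete edges longer than $L$. Replace $\ell(e)$ by $2\lceil n\ell(e)/(\epsilon L)\rceil$, and put $D=n+n/\epsilon$. The optimum now has diameter at most $2D$. A path of new length $2\beta D$ has original length at most $\beta(1+\epsilon)L$.

The optimum lies within distance $D$ of the midpoint of its longest path. This midpoint is a vertex or an integer point on an edge, so we can try every candidate. Make it the root, subdividing its edge and splitting that edge's cost if necessary. Give all terminals deadline $D$, and preprocess as in Section 2.

At the end, add a cheapest path of length at most $D$ to the original root, at cost at most $M$. In the final tree, drop the subdivision vertex if it is a leaf. For the depth version, simply keep the original root and use deadline $2D$ in place of $D$.

**The oracle.** Take $q=k$, so that $h=1$ and $\rho_1=M$. Build a digraph on the pairs $(v,i)$ with $0\le i\le D$. Each orientation of an edge $uv$ gives arcs $(u,i)\to(v,i+\ell(uv))$ of cost $c(uv)$. For each $t\in N_0$, add a sink of reward $\pi_t$, entered from every $(t,i)$ at cost $M/k$.

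Apply Theorem 4 to the metric completion, with distances capped at $3M$, root $(r,0)$ and budget $2M$. Every feasible set $O$ gives a solution of reward $\pi(O\cap N_0)$. Every solution has at most $2k$ sinks, so after pruning and shortcutting, some optimal solution has $O(k)$ vertices.

Mapping the output back to $G$ gives an $(\alpha,1)$-oracle with $\alpha=O(\log k/\log\log k)$. All its clusters are rooted at $r$.

**Proof of Theorem 2.** The tower schedule and Lemma 5 give the second guarantee.

For the first, use the schedule $b_1=\lceil\log k\rceil$, $b_2=12k$. Its price is $O(\log\log k)$, so the cost is $O(M\log k)$. Two changes give the claimed slack.

First, every cluster is already rooted at its head $r$, so we take its own tree as $H_C$. The root path of a terminal in $A$ has at most two segments. The first has length at most $D$ and the second at most $2D$. Each costs at most $3M$.

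Second, in Lemma 5 we connect the $g$ extracted terminals using the root path in $F$ of one of them. This costs at most $6M$ and preserves their depths in $F$.

The final tree has depth at most $3D$, and hence original diameter at most $3(1+\epsilon)L$. Rescaling $\epsilon$ completes the proof. ∎

## 4 $o(\log k)$-approximation for Buy-at-Bulk Trees

We now prove Theorem 3, so either all demands are 1 or $k=|T|$. Preprocess the costs as in Section 2, and multiply the lengths by $n/M_0$. An optimal tree $F^*$ then has cost at most $M$. Fix $k$ of its terminals. Their total demand-weighted depth is also at most $M$.

For $0\le i\le\lceil\log k\rceil$, put $D_{t,i}=2^iM/(k\delta_t)$. Let $I$ be the set of pairs $(t,i)$ for which $t$ has a path to $r$ of cost at most $M$ and length at most $D_{t,i}$. Let $P\subseteq[0,1]^I$ be defined by
$$z_t:=\sum_i z_{t,i}\le1\quad(t\in T),\qquad \sum_t z_t=k,\qquad \sum_{t,i}\delta_tD_{t,i}\,z_{t,i}\le3M.\tag{6}$$

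For each of the $k$ fixed terminals, set $z^*_{t,i}=1$ at the least $i$ with $\mathrm{depth}_{F^*}(t)\le D_{t,i}$. Set all other coordinates to 0. Each chosen pair satisfies $\delta_tD_{t,i}\le M/k+2\delta_t\,\mathrm{depth}_{F^*}(t)$, so $z^*\in P$.

By Lemma 3, it suffices to turn any $z\in P$ into either a good tree or a vector $\pi$ with $\pi\cdot z\ge\pi\cdot z^*+1/4$. Take $q=\lceil\log k\rceil$, so that $h=O(\log k/\log\log k)$, and use the oracle of Lemma 1(i).

**Terminals of large value.** Let $U=\{t:z_t\ge1/2\}$, keeping only $k$ of these terminals if there are more. For $t\in U$, let $D_t$ be the least $D_{t,i}$ with $\sum_{i'\le i}z_{t,i'}\ge1/4$. The pairs $(t,i)$ with $D_{t,i}\ge D_t$ have total value at least $1/4$, so (6) gives
$$\sum_{t\in U}\delta_tD_t\le12M.$$

Apply Lemma 2 at every level, with terminal set $U$, these deadlines and $y\equiv1$. Suppose it returns a vector $\pi'$. Put $\pi_{t,i}=\pi'_t$ if $t\in U$ and $D_{t,i}\le D_t$, and $\pi_{t,i}=0$ otherwise. Then $\pi\cdot z\ge\pi'(U)/4\ge2$. The terminals contributing to $\pi\cdot z^*$ form a feasible set, witnessed by $F^*$, so $\pi\cdot z^*\le1$. We return $\pi$.

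Otherwise all levels have covers. Here $\gamma=O(\log\log k)$, so the schedule
$$b_1=\lceil(\log\log k)^2\rceil,\qquad b_2=\lceil\log^2k\rceil,\qquad b_3=12k$$
has price $\Lambda=O(\log\log\log k)$.

By a union bound and Markov's inequality, with probability at least $1/4$, Lemma 4 connects all of $U$ at cost $O(h\Lambda M)$. Repeat until it does. The total demand-weighted depth of $U$ is $O(h)\sum_{t\in U}\delta_tD_t=O(hM)$.

If $|U|=k$ we are done. This is always the case for BBST, where (6) forces $z_t=1$ for every terminal.

**The remaining terminals.** Suppose $g=k-|U|>0$, so the demands are 1. The terminals outside $U$ have total value at least $g$, and each has value below $1/2$. We connect $g$ of them in batches of $g'=\lceil g/8\rceil$.

While fewer than $g$ have been chosen, let $J$ be the set of pairs $(t,i)\in I$ such that $t\notin U$, $t$ has not been chosen, and $D_{t,i}\le12M/g$. The chosen terminals have total value at most $g/2$. By (6), the pairs with larger deadlines have total value at most $g/4$. Hence $z(J)\ge g/4$.

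Apply Lemma 5 to the unchosen terminals outside $U$, with quota $g'$ and common deadline $12M/g$. Use the parameters from the first part of Theorem 1, or direct paths if $g'$ is bounded by a constant.

If no feasible set of size $g'$ is reported to exist, then $z^*(J)\le g'-1\le(g-1)/8$. Thus $z(J)-z^*(J)\ge1/4$, and we return the indicator vector of $J$. Otherwise we gain $g'$ terminals at cost $O(hM)$ and depth $O(hM/g)$.

At most eight batches are needed. They add $O(hM)$ to both the cost and the total depth.

Finally, take a shortest-path tree of all edges bought. With unit demands, keep only the paths to its $k$ shallowest terminals, breaking ties in favor of ancestors, so that no other terminal is charged. The objective value is $O(h\Lambda M)$, which proves Theorem 3. ∎

## A Deferred Proofs

**Proof of Lemma 1.** Call a level-$j$ cluster a *piece* if it has stretch 1, cost at most $\rho_{j+1}$ and at most $q$ members. We first show that, for every feasible $O$, the set $O\cap N_j$ is covered by at most $5M/\rho_{j+1}$ pieces.

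List $O\cap N_j$ along an Euler tour of a tree witnessing feasibility. The tour costs at most $2M$. For $j\ge1$, the tree path between distinct terminals $u,v$ of the list has length at most $D_u+D_v$, so it costs more than $\rho_j$. Hence $|O\cap N_j|\le2M/\rho_j$. For $j=0$, the same bound follows from $k\le M/\rho_0$.

Cut the list greedily into consecutive groups, each with at most $q$ terminals and tour cost at most $\rho_{j+1}$. At most $2M/(q\rho_j)=2M/\rho_{j+1}$ groups end because they are full. At most $2M/\rho_{j+1}$ end because of cost, and there is one last group. The subtree spanning a group, rooted at its highest vertex, is a piece. This proves the covering bound.

It follows that a cluster with at least a $1/\beta$ fraction of the maximum weight of a piece satisfies (1) with $\alpha=5\beta$.

Assume $\pi\ne0$, and round the weights down to multiples of $\max_t\pi_t/(2q)$. Every single terminal is a piece, so the maximum weight of a piece drops by at most half. After scaling, the weights are integers at most $2q$.

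*(i)* By [1], we can construct $2^{O(q)}\log n$ colorings of $N_j$ with $q$ colors such that every set of at most $q$ terminals has distinct colors in one of them.

Fix a coloring. Consider trees rooted at $v$ of cost at most $a$, whose members have total weight $w$ and consist of one terminal of each color in a nonempty set $X$. Let $f(v,X,a,w)$ be the minimum, over these trees, of the largest value of $\mathrm{depth}(t)-D_t$ at a member $t$.

A minimal such tree has one of three forms:

- It is the single member $v$, with value $-D_v$.
- It is an edge $vu$ followed by a cheaper tree rooted at $u$. This adds $\ell(vu)$ to the value.
- It is the union of two trees rooted at $v$ whose nonempty color sets partition $X$. The value is the larger of the two values.

Since trees may repeat vertices and edges, this recursion is exact. As $a\le M$ and $w\le2q^2$, it takes $2^{O(q)}$ times polynomial time. The entries with $a\le\rho_{j+1}$ and $f\le0$ describe pieces, and we return the heaviest one over all colorings. This gives $\beta=2$.

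*(ii)* Let $D$ be the common deadline. Form a graph on $N_j$ with edge costs $d(u,v)+\rho_j$, omitting edges of infinite cost. The members of any piece lie on a path in this graph of cost at most $2\rho_{j+1}+q\rho_j=3\rho_{j+1}$.

Johnson, Minkoff and Phillips [19] give a polynomial-time constant-factor approximation for finding an unrooted tree of maximum vertex weight within a cost budget. Run it with budget $3\rho_{j+1}$. Its output has at most $3q$ edges, each representing a path of length at most $2D$. Expanding these paths gives a cluster of stretch $6q$, with $\beta=O(1)$. ∎

**Proof of Lemma 3.** Put $s=|I|$ and start at any point of $P$. When the procedure returns $\pi$, move from $z$ to $z-\pi/(4s)$. The squared distance to $z^*$ drops by at least $\frac1{8s}-\frac1{16s}=\frac1{16s}$.

To keep the numbers short, round each coordinate to a multiple of $1/(128s^2)$. This raises the squared distance by at most $1/(32s)$. Then project onto $P$, which is a convex quadratic program solvable in polynomial time. The projection does not increase the distance.

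The squared distance is initially at most $s$, so there are at most $32s^2$ unsuccessful calls. ∎

**Proof of Lemma 6 for general deadlines.** This is a version of the greedy online Steiner tree bound [18]. Place $v_C$ and the members of $B$ at positions $0,1,\dots,|B|$ in depth-first order from $v_C$. The tree paths between consecutive positions have total cost at most $2c(H_C)$.

Let $t$ point to the nearest position occupied by $v_C$ or by a terminal that precedes $t$ in the ordering of Section 2. These pointers lead to $v_C$ and never increase the deadline.

Fix a gap between consecutive positions. Consider two terminals on the same side whose pointers cross it. Let $a<a'$ be their distances, in positions, to the first position across the gap. Both pointers span at least $a$ positions. The terminal that comes later in the ordering could have pointed to the other, so $a'-a\ge a$.

Thus at most $1+\log q$ pointers cross the gap from each side. Summing over the gaps bounds the total cost by $4(1+\log q)\,c(H_C)$. ∎
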